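\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\DD{\mathcal{D}}
\def\BB{\mathcal{B}}
\def\KL{d_{KL}}
\def\dH{d_{H}}
\def\eps{\varepsilon}
\def\mmse{\mathsf{mmse}}
\def\pitil{\pi^{(0)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Distribution Estimation with Arbitrary Convex Side Information: Fano's Bound Is Nearly Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a distribution on $d$ symbols from $n$ i.i.d. samples when side information confines it to a known convex set. A guess of known accuracy, a partial ordering of the probabilities, and similarity constraints between symbols are all of this form. Under squared error or total variation, the classical entropy equation does not give the minimax risk, because the loss is not comparable with the KL-divergence. We show that Fano's lower bound does give it, up to logarithms, for every convex set. The bound is within a factor $O(\log^2(n\log d))$ of the minimax squared error, and within $O(\log^3(nd))$ of the minimax error in an arbitrary norm. For sets symmetric about a guess the factor is $O(\log n)$, and for squared error this is the best possible. A similar characterization holds for the excess risk of every finite decision problem. Without convexity, the gap can be polynomial.
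\end{abstract}

\section{Introduction}

Suppose that $X^n=(X_1,\dots,X_n)$ are drawn independently from an unknown distribution $\pi$ on $d$ symbols. With no further knowledge, the minimax squared $\ell_2$--error in estimating $\pi$ is of order $1/n$ \cite{kamath}. Balasundaram and Thangaraj \cite{bt} asked how far side information, such as similarity between words, can lower this error. In their first model, $\pi$ is close to a known guess, and they found the minimax rate for two extreme choices of the guess (a KL version appears in \cite{bnmt}). In their second model, the probabilities are partially ordered, and lower bounds were left open. Each kind of knowledge places $\pi$ in a known convex set $K$. Our goal is to determine the minimax risk for every such set.

General answers are known in two situations. When the loss is equivalent to the KL-divergence or the squared Hellinger distance, the rate solves an entropy equation \cite{lecam,birge,yb}. This covers convex classes of uniformly bounded densities \cite{sn}, with constants depending on the bounds. When a single linear functional is estimated over a convex class, two-point lower bounds are tight \cite{dl,jn09,pw}. Less is known otherwise. Near-optimal estimators are available for Gaussian observations and sets described by quadratic constraints \cite{jn20}. For general convex classes, the upper and lower bounds of \cite{chen} can be polynomially apart. For total variation there is an entropy upper bound \cite{yatracos}, and a complexity measure that determines the rate was asked for in \cite{diak}. Negative results for unrestricted classes are given in \cite{lechner}.

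The squared $\ell_2$--error on a large alphabet falls in neither situation. Rare symbols contribute little to the loss, but they may carry most of the information, and side information can transfer that information to the frequent symbols. As a result, two isometric convex sets can have risks of order $1/n$ and $1/n^2$.

In this article, we show that the risk is determined, up to logarithms, by one geometric question: how far apart in the loss can $2^m$ points of $K$ be, if they lie in a KL-ball of radius $m/n$? Fano's inequality turns such points into a lower bound. We prove the converse for every convex $K$ and every norm. To the best of our knowledge, no characterization of this generality was known, even for $\ell_2$ or total variation.

The proof itself uses side information. A helper who knows $\pi$ first supplies an accurate guess that takes many bits to describe. We show that a batch of samples can replace half of these bits at a small cost in accuracy. After logarithmically many batches the helper is no longer needed. The chain-rule step in each round is the one used in \cite{yb} and in the analysis of Thompson sampling \cite{rvr,dvr}, and the sum over scales is in the spirit of chaining \cite{talagrand,aav}. The new step is to compress the guess again inside a KL-ball centered at the current posterior mean, and to iterate.

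\noindent\textbf{Organization of the Paper.} Section~\ref{sec:prelim} collects notation and standard facts. Section~\ref{sec:results} contains the model and the theorems. Section~\ref{sec:examples} gives examples showing their limits, and Section~\ref{sec:conclusions} concludes. All proofs are in Section~\ref{sec:proofs}.

\section{Notation and Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Let $n,d\ge2$, and let $\DD_d$ be the closed probability simplex on $[d]$. Entropy $H$ and mutual information $I$ are in nats. The letters $C$ and $c$ denote positive absolute constants that may change between lines. We write $\KL(p\|q)$ for the KL-divergence and $\dH^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$.

The error is measured in an arbitrary seminorm $\|\cdot\|$ on $\RR^d$. We call it \emph{Euclidean} if $\|x\|=\|Ax\|_2$ for some matrix $A$. For a set $K\subseteq\DD_d$ and $r\in\{1,2\}$, the minimax risk is
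\begin{equation}
R_n^{(r)}=\inf_{\hat\pi}\sup_{\pi\in K}\EE\|\pi-\hat\pi(X^n)\|^r .
\end{equation}

For a non-empty $S\subseteq\RR^d$, an integer $k\ge0$ and $M=2^{2^k}$, let
\begin{equation}
e_k(S)=\sup_{p^1,\dots,p^M\in S}\ \min_{i\ne j}\|p^i-p^j\| .
\end{equation}
Take a largest subset of $S$ whose pairwise distances exceed $e_k(S)$. It has fewer than $2^{2^k}$ points, and every point of $S$ is within $e_k(S)$ of it. We call it a \emph{$k$--net} of $S$.

\subsection{Preliminaries}

\subsubsection{Divergences} Both $\KL$ and $\dH^2$ are jointly convex, $\dH$ is a metric, and
\begin{equation}
\dH^2(p,q)\le\KL(p\|q)\le\sum_i\frac{(p_i-q_i)^2}{q_i}.
\label{eq:div}
\end{equation}
If $p\le\lambda q$ coordinatewise, then \cite{bm}
\begin{equation}
\KL(p\|q)\le(2+\log\lambda)\,\dH^2(p,q).
\label{eq:bm}
\end{equation}

\subsubsection{Reduction to priors} A \emph{prior} always means a finitely supported probability measure $\mu$ on $K$. Under a prior, $\pi\sim\mu$ and $X_1,X_2,\dots$ are i.i.d. given $\pi$.

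Let $K$ be closed and convex. The estimators $\hat\pi:[d]^n\to K$ form a compact convex set. The average risk is convex and continuous in $\hat\pi$ and affine in $\mu$, so the minimax theorem \cite{fan} gives
\begin{equation}
R_n^{(r)}\le\sup_\mu\ \min_{\hat\pi:[d]^n\to K}\EE\|\pi-\hat\pi(X^n)\|^r .
\label{eq:minimax}
\end{equation}
For a Euclidean seminorm, the posterior mean is optimal among all estimators and lies in $K$. Hence $R_n^{(2)}=\sup_\mu\mmse_n(\mu)$, where $\mmse_n(\mu)=\EE\|\pi-\EE[\pi|X^n]\|^2$.

\section{Problem Formulation and Results}
\label{sec:results}

\subsection{Convex Side Information}

We are told that $\pi\in K$, where $K\subseteq\DD_d$ is non-empty, closed and convex. The following constraints, and all their intersections, are examples.
\begin{enumerate}
\item $\pi$ is within $\Delta$ of a guess $\pitil$, in any norm or in KL-divergence.
\item $\pi_i\le\pi_j$ whenever $i$ precedes $j$ in a partial order.
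\item $\pi_i\le e^{\delta_{ij}}\pi_j$, where $\delta_{ij}$ is a distance between the embeddings of the words $i$ and $j$.
\item $\pi$ is a mixture of known topic distributions.
\end{enumerate}

Let $\BB(q,\rho)=\{p\in K:\KL(p\|q)\le\rho\}$. For an integer $k\ge0$ and a real $m>0$, define
\begin{equation}
\eps_k(m)=\sup_{q\in K}e_k\big(\BB(q,2^k/m)\big).
\end{equation}
The ball is taken in the KL-divergence, while the separation is measured in the loss. We abbreviate $\eps_k=\eps_k(n)$ and call
\begin{equation}
\eps_*=\sup_{k\ge0}\eps_k
\end{equation}
the \emph{Fano modulus} of $K$. The following lower bound is classical \cite{yu}.

\begin{theorem}\label{thm:lb}
For every seminorm and $r\in\{1,2\}$,
\begin{equation}
R_n^{(r)}\ge\frac14\left(\frac{\eps_*}{16}\right)^r .
\end{equation}
\end{theorem}

The alphabet size enters our upper bounds through one parameter. Let $\Lambda\ge2$ be such that some $q^\circ\in K$ satisfies $p\le\Lambda q^\circ$ for all $p\in K$. We can always take $\Lambda=d$, with $q^\circ$ the average of $d$ points of $K$ that maximize the $d$ coordinates. Put
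\begin{equation}
L=\lceil\log_2(n\log\Lambda)\rceil .
\end{equation}

\subsection{Squared Error}

Our main result is the converse of Theorem~\ref{thm:lb}.

\begin{theorem}\label{thm:l2}
For every closed convex $K$ and every Euclidean seminorm,
\begin{equation}
\frac{\eps_*^2}{1024}\le R_n^{(2)}\le200(L+1)^2\,\eps_*^2 .
\label{eq:l2a}
\end{equation}
Moreover,
\begin{equation}
R_n^{(2)}\le C\Big(\sum_{k=0}^L\eps_k^{2/3}\Big)^3 .
\label{eq:l2b}
\end{equation}
\end{theorem}

The dependence on $d$ is only through $\log\log d$, so the theorem is informative when $d\gg n$. If $\eps_k$ decays geometrically on both sides of its peak, then \eqref{eq:l2b} removes the logarithms and $R_n^{(2)}=\Theta(\eps_*^2)$.

\noindent\textbf{Remarks.} (1) The term $\eps_0$ corresponds to the two-point modulus of \cite{dl}. The lower bounds of \cite{bt} for a general guess are two-point bounds, so they see only this term. (2) Suppose that each sample is observed through a channel that contracts $\KL$ by a factor $\theta$ on $K$. The proof of Theorem~\ref{thm:lb} then applies to $\lfloor n/\theta\rfloor$ observations. By \eqref{eq:l2a}, these are no better than $n$ clean samples up to a factor $CL^2$ in risk, whatever the convex side information.

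\subsection{Arbitrary Norms}

The next theorem covers total variation, $\ell_\infty$, and the Wasserstein-1 distance on a set of embeddings. Define $\eta_k(m)$ like $\eps_k(m)$, with $\dH^2$ in place of $\KL$, and let $\eta_k=\eta_k(n)$.

\begin{theorem}\label{thm:norm}
For every closed convex $K$ and every seminorm,
\begin{equation}
\frac{\eps_*}{64}\le R_n^{(1)}\le C\Big(\sum_{k=0}^L\sqrt{\eta_k}\Big)^2\le CL^2\log(n\Lambda)\,\eps_* .
\end{equation}
\end{theorem}

We say that $K$ is \emph{symmetric} about a guess $\pitil$ if $2\pitil-p\in K$ for all $p\in K$. Then $p\le2\pitil$ on $K$, so we take $\Lambda=2$. In this case one logarithm suffices, for every alphabet size.

\begin{theorem}\label{thm:sym}
Let $K$ be closed, convex and symmetric. Then
\begin{equation}
R_n^{(r)}\le C\sum_{k=0}^L\eps_k^r\le C\eps_*^r\log n
\end{equation}
for $r=1$ and every seminorm, and for $r=2$ and every Euclidean seminorm.
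\end{theorem}

Theorems~\ref{thm:lb} and~\ref{thm:sym} bound the risk by a maximum and a sum over scales, as the Sudakov and Dudley inequalities do for a Gaussian process \cite{talagrand}.

\subsection{Decision Problems}

An estimate is often only a step towards a decision. Let $\mathcal U$ be a finite set of actions and $\ell:[d]\times\mathcal U\to[0,1]$ a cost. Put $\ell(p,u)=\sum_ip_i\ell(i,u)$, and define the excess cost
\begin{equation}
\ell^+(p,u)=\ell(p,u)-\min_{u'}\ell(p,u').
\end{equation}
Let $R_n^{\ell}$ be the minimax expected excess cost over $K$, with randomized rules allowed. For $K=\DD_d$, this is agnostic learning with an arbitrary finite hypothesis class and loss.

There is no triangle inequality here, so we use the rate-distortion form of Fano's method \cite{pwbook}:
\begin{equation*}
\Gamma(n)=\sup_\mu\ \min\big\{\EE\,\ell^+(\pi,U):I(\pi;U)\le nI(\pi;X_1)\big\}.
\end{equation*}
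The minimum is over channels from $\pi$ to $U\in\mathcal U$. Note that only one sample appears in this definition.

\begin{theorem}\label{thm:dec}
For every closed convex $K$, we have $R_n^\ell\ge\Gamma(n)$, and for every integer $J\ge1$,
\begin{equation}
R_{2Jn}^{\ell}\le(J+1)\,\Gamma(n)+\sqrt{2^{-J}n\log\Lambda}.
\end{equation}
\end{theorem}

For $J=\lceil\log_2(n^5\log\Lambda)\rceil$, the last term is at most $n^{-2}$. Thus $\Gamma$ determines the risk up to this term and logarithmic factors in the sample size and the accuracy.

\section{Examples}
\label{sec:examples}

The following examples show that the geometry of the loss alone does not determine the risk, that a logarithm is needed in Theorems~\ref{thm:l2} and~\ref{thm:sym}, and that convexity cannot be dropped.

\begin{theorem}\label{thm:ex}
Let $\|\cdot\|$ be the $\ell_2$--norm and let $n$ be sufficiently large.
\begin{enumerate}
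\item There are two segments of equal length, one with $R_n^{(2)}\le C/n^2$ and the other with $R_n^{(2)}\ge c/n$.
\item There is a symmetric convex $K$ with $d\le n$ and $R_n^{(2)}\ge c\,\eps_*^2\log n$.
\item For every $D\ge n^2$, there is a non-convex $K\subseteq\DD_{2D+2}$ with $R_n^{(2)}\ge c/n$ and $\eps_*^2\le1/(2D)$.
\end{enumerate}
\end{theorem}

The second example is natural for text. It consists of a Zipf guess that is known to be accurate to within $50\%$ on every word.

\section{Conclusions}
\label{sec:conclusions}

We showed that under any convex side information, the minimax risk of distribution estimation equals Fano's bound up to logarithms, in squared error and in every norm. For symmetric sets, the worst-case gap in squared error is exactly of order $\log n$. For general convex sets on alphabets of polynomial size, it lies between $\log n$ and $\log^2n$, and we have not determined it. Our estimators come from the minimax theorem, and we make no claim about the cost of computing them or $\eps_*$.

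\section{Proofs}
\label{sec:proofs}

In the proofs about seminorms we assume that $K$ has positive diameter, since otherwise all risks and moduli vanish. Then every $\eps_k(m)$ is positive, because a KL-ball around the midpoint of a segment contains a piece of that segment.

\subsection{Proof of Theorem~\ref{thm:lb}}

Fix $k$ and $0<\eps<\eps_k$. Take $2^{2^k}$ points that are $\eps$ apart in some $\BB(q,2^k/n)$, and replace each point $p$ by $q+(p-q)/8$. The new points are $\eps/8$ apart and, by convexity, lie in $\BB(q,2^k/(8n))$. Let $\pi$ be uniform on them, so that $I(\pi;X^n)\le2^k/8$.

For $k\ge1$, Fano's inequality shows that every test errs with probability at least
\begin{equation*}
1-\frac{2^k/8+\log2}{2^k\log2}\ge\frac14 .
\end{equation*}
For $k=0$, Pinsker's inequality puts both laws of $X^n$ within total variation $1/4$ of $q^{\otimes n}$, and the same bound follows. Applying this to the test that picks the point nearest to $\hat\pi$ gives $\PP(\|\pi-\hat\pi\|\ge\eps/16)\ge1/4$.

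\subsection{Three Lemmas}

\begin{lemma}\label{lem:basic}
Let $m>0$, $0<s\le1$ and $p,q\in K$.
\begin{enumerate}
\item $\eps_k(sm)\le\eps_k(m)/s$ and $\eta_k(sm)\le\eta_k(m)/s$.
\item $\|p-q\|^2\le\eps_0(m)^2\big(1+m\,\dH^2(p,q)\big)$.
\item $\eps_k(m)\le\eta_k(m)$ and $\eta_k\le3(2+\log(n\Lambda))\,\eps_k$.
\item $\eps_k=\eta_k=e_k(K)\le\eps_L$ for $k\ge L$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) The map $p\mapsto q+s(p-q)$ sends $K$ into $K$ and multiplies distances by $s$. By convexity, it multiplies both divergences to $q$ by at most $s$.

2) Let $z=(p+q)/2$ and $p^\pm=z\pm\sigma(p-q)/2\in K$, where $\sigma^{-2}=1+m\,\dH^2(p,q)$. By \eqref{eq:div},
\begin{equation*}
\KL(p^\pm\|z)\le\sigma^2\sum_i\frac{(p_i-q_i)^2}{2(p_i+q_i)}\le\sigma^2\dH^2(p,q)\le\frac1m .
\end{equation*}
Hence $\sigma\|p-q\|=\|p^+-p^-\|\le\eps_0(m)$.

3) The first claim follows from \eqref{eq:div}. For the second, let $\dH^2(p,q)\le2^k/n$ and $q'=(1-\frac1n)q+\frac1nq^\circ$. Then $p\le n\Lambda q'$, and $\dH^2(p,q')\le3\cdot2^k/n$ by convexity. By \eqref{eq:bm}, the Hellinger ball around $q$ lies in the KL-ball around $q'$ of radius $3(2+\log(n\Lambda))2^k/n$. Now use part 1.

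4) We have $\KL(p\|q^\circ)\le\log\Lambda\le2^L/n$ on $K$, so the balls around $q^\circ$ equal $K$. Also, $e_k(K)$ is non-increasing in $k$.
\end{IEEEproof}

Define the smoothed moduli
\begin{equation*}
S_{k,r}(m)=\sum_{j\ge k}2^{k-j}\eps_j(m)^r,\quad T_k(m)=\sum_{j\ge k}2^{k-j}\eta_j(m).
\end{equation*}
Clearly $S_{k,r}(n)\le2\eps_*^r$. For $\theta\in[\frac13,1]$, subadditivity of $x^\theta$ and part 4 of Lemma~\ref{lem:basic} give
\begin{equation}
\sum_{k=0}^LS_{k,r}(n)^\theta\le C\sum_{k=0}^L\eps_k^{r\theta},\quad
\sum_{k=0}^LT_k(n)^\theta\le C\sum_{k=0}^L\eta_k^{\theta}.
\label{eq:smooth}
\end{equation}

The second lemma compresses a random guess that is close to a known center. All random variables below take finitely many values.

\begin{lemma}\label{lem:compress}
Let $a\in K$ and $Z$ be random, and let $b\in K$ be a function of $Z$. Suppose that $m\,\EE\,\KL(a\|b)\le2^k$. Then there is a function $g\in K$ of $(a,Z)$ such that, for $r=1,2$,
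\begin{equation}
H(g|Z)\le5\cdot2^k,\qquad\EE\|a-g\|^r\le2S_{k,r}(m).
\end{equation}
If we only assume $m\,\EE\,\dH^2(a,b)\le2^k$, the same holds with the error bound $\EE\|a-g\|\le2T_k(m)$. In both cases, we can take $g=b$ when $k=0$.
\end{lemma}

\begin{IEEEproof}
For $k=0$, part 2 of Lemma~\ref{lem:basic} gives $\EE\|a-b\|^2\le2\eps_0(m)^2$, which suffices.

Let $k\ge1$. For each value of $Z$ and each $j\ge k$, fix a $j$--net of $\BB(b,2^j/m)$. Let $\kappa$ be the least $j\ge k$ with $m\,\KL(a\|b)\le2^j$, and let $g$ be a point of the $\kappa$--net nearest to $a$. Then $\|a-g\|\le\eps_\kappa(m)$. Markov's inequality gives $\PP(\kappa=j)\le2^{k-j+1}$, and the error bound follows.

Given $Z$, we can describe $g$ by writing $\kappa-k$ in unary, followed by an index in the net. This prefix code uses $\kappa-k+1+2^\kappa\le2^{\kappa+1}$ bits. Since $2^\kappa\le2^k+2m\,\KL(a\|b)$, we get $H(g|Z)\le(6\log2)2^k\le5\cdot2^k$. The Hellinger case is identical.
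\end{IEEEproof}

The third lemma shows that the samples supply such a center.

\begin{lemma}\label{lem:chain}
Fix a prior, and let $W$ be generated from $(\pi,X^s)$ and independent randomness. Put $a_t=\EE[\pi|W,X^t]$ and $b_t=\EE[\pi|X^t]$. Then $a_t,b_t\in K$, and for every real $m>0$ there is an integer $t\in[s,s+m)$ with
\begin{equation}
m\,\EE\,\KL(a_t\|b_t)\le I(W;\pi|X^s)\le H(W|X^s).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Conditional means lie in $K$ by convexity. For $t\ge s$, the law of $X_{t+1}$ is $a_t$ given $(W,X^t)$, and it is $b_t$ given $X^t$. Hence $\EE\,\KL(a_t\|b_t)=I(W;X_{t+1}|X^t)$. By the chain rule, the sum over the $\lceil m\rceil$ integers in $[s,s+m)$ is $I(W;X_{s+1},\dots,X_{s+\lceil m\rceil}|X^s)$. This is at most $I(W;\pi|X^s)$ by data processing. Take the smallest term.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:l2}}

We first show that for any positive reals $m_0,\dots,m_L$ and any integer $N\ge10\sum_km_k$,
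\begin{equation}
R_N^{(2)}\le\eps_L^2+2\sum_{k=0}^LS_{k,2}(m_k).
\label{eq:master}
\end{equation}

Fix a prior. We construct deterministic times $0=t_{L+1}\le t_L\le\dots\le t_0$ and guesses $g_{L+1},\dots,g_0\in K$. Each $g_k$ is a function of $(\pi,X^{t_k})$ and satisfies
\begin{equation}
H(g_k|X^{t_k})\le5\cdot2^k .
\label{eq:invariant}
\end{equation}
Let $g_{L+1}$ be a point nearest to $\pi$ in an $L$--net of $K$. Then \eqref{eq:invariant} holds and $\|\pi-g_{L+1}\|\le\eps_L$.

Given $g_{k+1}$, apply Lemma~\ref{lem:chain} with $W=g_{k+1}$, $s=t_{k+1}$ and $m=10m_k$. We obtain $t_k<t_{k+1}+10m_k$ such that
\begin{equation*}
a=\EE[\pi|g_{k+1},X^{t_k}],\qquad b=\EE[\pi|X^{t_k}]
\end{equation*}
satisfy $m_k\EE\,\KL(a\|b)\le2^k$. Let $g_k$ be given by Lemma~\ref{lem:compress} with $Z=X^{t_k}$ and $m=m_k$. It satisfies \eqref{eq:invariant}, and
\begin{IEEEeqnarray}{rCl}
\EE\|\pi-g_k\|^2&\overset{(a)}{=}&\EE\|\pi-a\|^2+\EE\|a-g_k\|^2\nonumber\\
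&\overset{(b)}{\le}&\EE\|\pi-g_{k+1}\|^2+2S_{k,2}(m_k),
\label{eq:pyth}
\end{IEEEeqnarray}
where $(a)$ holds because $g_k$ is a function of $(g_{k+1},X^{t_k})$, and $(b)$ holds because the conditional mean $a$ is at least as accurate as $g_{k+1}$.

The last guess $g_0=\EE[\pi|X^{t_0}]$ depends only on the samples, and $t_0\le N$. Summing \eqref{eq:pyth} and using \eqref{eq:minimax} gives \eqref{eq:master}.

To get \eqref{eq:l2b}, take $N=n$ and $m_k=s_kn/10$, where $s_k\propto S_{k,2}(n)^{1/3}$ and $\sum_ks_k=1$. By part 1 of Lemma~\ref{lem:basic},
\begin{equation*}
\sum_kS_{k,2}(m_k)\le100\sum_k\frac{S_{k,2}(n)}{s_k^2}=100\Big(\sum_kS_{k,2}(n)^{1/3}\Big)^3,
\end{equation*}
and \eqref{eq:smooth} applies. For \eqref{eq:l2a} we use convexity once more.

\begin{lemma}\label{lem:avg}
For every integer $m\ge1$, $R_n^{(2)}\le4m\,R_{mn}^{(2)}$.
\end{lemma}

\begin{IEEEproof}
Draw $\pi^1,\dots,\pi^{2m}$ independently from a prior $\mu$, and let $\pi\in K$ be their average. Generate each of $mn$ samples by choosing a uniform label $j$ and sampling from $\pi^j$. Revealing the labels cannot increase the Bayes risk. Given the labeled samples, the $\pi^j$ are independent. The number $N_j$ of samples with label $j$ has mean $n/2$, so $\PP(N_j\le n)\ge1/2$. Hence
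\begin{equation*}
R_{mn}^{(2)}\ge\frac1{(2m)^2}\sum_{j=1}^{2m}\EE\,\mmse_{N_j}(\mu)\ge\frac{\mmse_n(\mu)}{4m}.
\end{equation*}
Take the supremum over $\mu$.
\end{IEEEproof}

With every $m_k=n$, \eqref{eq:master} gives $R^{(2)}_{10(L+1)n}\le5(L+1)\eps_*^2$. Lemma~\ref{lem:avg} with $m=10(L+1)$ then yields the upper bound in \eqref{eq:l2a}. The lower bound is Theorem~\ref{thm:lb}.

\subsection{Proof of Theorem~\ref{thm:norm}}

In a general norm, passing from a guess to the conditional mean can double the error, and we cannot afford this in every round. We track the difference of two posterior draws instead.

Fix a prior. Given $X^n$, let $\pi'$ be a conditionally independent copy of $\pi$. Then $(\pi',X^n)$ has the same law as $(\pi,X^n)$. By Jensen's inequality,
\begin{equation}
\EE\|\pi-\EE[\pi|X^n]\|^r\le\EE\|\pi-\pi'\|^r,
\label{eq:replica}
\end{equation}
so it suffices to bound the right side. Our guesses now depend on all $n$ samples through $\pi'$, and we need a substitute for Lemma~\ref{lem:chain}.

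\begin{lemma}\label{lem:pair}
Let $W$ be a function of $(\pi,\pi',X^n)$. Put $a_t=\EE[\pi|W,X^t]$, $a_t'=\EE[\pi'|W,X^t]$ and $b_t=\EE[\pi|X^t]$. If $s\ge0$ is an integer and $0<m\le n-s$, there is an integer $t\in[s,s+m)$ with
\begin{equation}
m\,\EE\big[\dH^2(a_t,b_t)+\dH^2(a'_t,b_t)\big]\le8H(W|X^s).
\end{equation}
\end{lemma}

\begin{IEEEproof}
For $t<n$, let $w_t$ be the law of $X_{t+1}$ given $(W,X^t)$, and let $\tilde w_t$ be its law given $(W,X^t,\pi)$. Then
\begin{IEEEeqnarray*}{rCl}
\EE\,\dH^2(a_t,b_t)&\overset{(a)}{\le}&2\EE\,\KL(w_t\|a_t)+2\EE\,\KL(w_t\|b_t)\\
&\overset{(b)}{\le}&2\EE\,\KL(\tilde w_t\|\pi)+2\EE\,\KL(w_t\|b_t)\\
&=&2I(W;X_{t+1}|X^t,\pi)+2I(W;X_{t+1}|X^t).
\end{IEEEeqnarray*}
Here $(a)$ uses the triangle inequality and \eqref{eq:div}. Step $(b)$ uses joint convexity, since $(w_t,a_t)$ is the conditional mean of $(\tilde w_t,\pi)$ given $(W,X^t)$. By the chain rule, each mutual information sums over $s\le t<n$ to at most $H(W|X^s)$. The same argument applies to $a_t'$ with $\pi'$ in place of $\pi$. Add the two bounds and take the smallest term.
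\end{IEEEproof}

We also use the following consequence of the triangle inequality and Jensen's inequality. If $Y$ is a random vector and $Y'$ is a function of $Z$, then
\begin{equation}
\EE\|Y\|\le\EE\|\EE[Y|Z]\|+2\EE\|Y-Y'\| .
\label{eq:cond}
\end{equation}

Let $m_0,\dots,m_L>0$ satisfy $160\sum_km_k\le n$. We construct times $t_k$ and pairs $W_k=(g_k,g_k')$ with $H(W_k|X^{t_k})\le10\cdot2^k$, and we track
\begin{equation*}
G_k=\EE\big\|\EE[\pi-\pi'|W_k,X^{t_k}]\big\| .
\end{equation*}
Let $t_{L+1}=0$, and let $W_{L+1}$ consist of points nearest to $\pi$ and $\pi'$ in an $L$--net of $K$. By \eqref{eq:cond}, $\EE\|\pi-\pi'\|\le G_{L+1}+4\eps_L$.

Given $W_{k+1}$, apply Lemma~\ref{lem:pair} with $s=t_{k+1}$ and $m=160m_k$. We obtain $t_k<t_{k+1}+160m_k$ and conditional means $a,a',b$ at time $t_k$, with both $m_k\EE\,\dH^2(a,b)$ and $m_k\EE\,\dH^2(a',b)$ at most $2^k$. Compress $a$ to $g_k$ and $a'$ to $g_k'$ by Lemma~\ref{lem:compress} with $Z=X^{t_k}$. The entropy bound holds, and
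\begin{IEEEeqnarray*}{rCl}
G_{k+1}&\overset{(a)}{\le}&\EE\|a-a'\|\\
&\overset{(b)}{\le}&\EE\big\|\EE[a-a'|W_k,X^{t_k}]\big\|+8T_k(m_k)\\
&\overset{(c)}{=}&G_k+8T_k(m_k),
\end{IEEEeqnarray*}
where $(a)$ is Jensen's inequality, $(b)$ is \eqref{eq:cond} with $Y'=g_k-g_k'$, and $(c)$ holds because $W_k$ is a function of $(W_{k+1},X^{t_k})$.

Finally, $W_0=(b,b)$ is a function of $X^{t_0}$ with $t_0\le n$. Since $\EE[\pi-\pi'|X^n]=0$, we have $G_0=0$. Therefore
\begin{equation*}
R_n^{(1)}\le4\eps_L+8\sum_{k=0}^LT_k(m_k).
\end{equation*}
Take $m_k=s_kn/160$, where $s_k\propto T_k(n)^{1/2}$ and $\sum_ks_k=1$. By part 1 of Lemma~\ref{lem:basic}, the sum is at most $160(\sum_kT_k(n)^{1/2})^2$. The upper bounds now follow from \eqref{eq:smooth} and part 3 of Lemma~\ref{lem:basic}. The lower bound is Theorem~\ref{thm:lb}.

\subsection{Proof of Theorem~\ref{thm:sym}}

Here $q=\pitil$ serves as the center in every round, so all rounds can share the same samples. Fix a prior, take $\pi'$ as above, and let
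\begin{equation*}
\xi=q+\frac{\pi-\pi'}2=\frac{\pi+(2q-\pi')}2\in K .
\end{equation*}
We claim that every function $W$ of $\xi$ satisfies
\begin{equation}
\EE\,\KL\big(\EE[\xi|W]\,\big\|\,q\big)\le8H(W)/n .
\label{eq:symclaim}
\end{equation}

Let $a=\EE[\pi|W]$, $a'=\EE[\pi'|W]$ and $w=\frac1n\sum_{t\le n}\PP(X_t=\cdot\,|W)$. By joint convexity and the independence of the samples given $\pi$,
\begin{equation*}
\EE\,\KL(w\|a)\le\frac1n\sum_{t=1}^nI(W;X_t|\pi)\le\frac{H(W)}n .
\end{equation*}
The same holds for $a'$, so $\EE\,\dH^2(a,a')\le4H(W)/n$. Since $a,a'\le2q$, \eqref{eq:div} gives
\begin{equation*}
\KL\Big(q+\frac{a-a'}2\Big\|q\Big)\le\sum_i\frac{(a_i-a_i')^2}{4q_i}\le2\dH^2(a,a'),
\end{equation*}
which proves \eqref{eq:symclaim}.

Let $g_{L+1}$ be a point nearest to $\xi$ in an $L$--net of $K$. Given $g_{k+1}$ with $H(g_{k+1})\le5\cdot2^{k+1}$, we may by \eqref{eq:symclaim} apply Lemma~\ref{lem:compress} to $\EE[\xi|g_{k+1}]$, with constant $Z$, $b=q$ and $m=n/80$. This gives a function $g_k$ of $g_{k+1}$ with $H(g_k)\le5\cdot2^k$, and $g_0=q$.

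In the Euclidean case, the argument for \eqref{eq:pyth} gives
\begin{equation*}
\EE\|\xi-q\|^2\le\eps_L^2+2\sum_{k=0}^LS_{k,2}(n/80).
\end{equation*}
For a general seminorm, let $G_k=\EE\|\EE[\xi|g_k]-q\|$, so that $G_0=0$. By \eqref{eq:cond}, $G_{k+1}\le G_k+4S_{k,1}(n/80)$ and $\EE\|\xi-q\|\le G_{L+1}+2\eps_L$.

In both cases, part 1 of Lemma~\ref{lem:basic} and \eqref{eq:smooth} give $\EE\|\xi-q\|^r\le C\sum_{k\le L}\eps_k^r$. Since $\pi-\pi'=2(\xi-q)$, the theorem follows from \eqref{eq:replica} and \eqref{eq:minimax}.

\subsection{Proof of Theorem~\ref{thm:dec}}

Every rule $U$ based on $X^n$ has $I(\pi;U)\le I(\pi;X^n)\le nI(\pi;X_1)$, which gives the lower bound.

For the upper bound, randomized rules form a compact convex set on which the average excess cost is affine. By the minimax theorem, we may fix a prior. Let $h_j=2^{-j}n\log\Lambda$. We construct times $t_j\le2jn$ and actions $U_j$, generated from $(\pi,X^{t_j})$ and independent randomness, such that
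\begin{equation*}
I(U_j;\pi|X^{t_j})\le h_j,\qquad\EE\,\ell^+(\pi,U_j)\le(j+1)\Gamma(n).
\end{equation*}
Since $I(\pi;X_1)\le\EE\,\KL(\pi\|q^\circ)\le\log\Lambda$, the definition of $\Gamma(n)$ supplies $U_0$ with $t_0=0$.

Given $U_j$, Lemma~\ref{lem:chain} with $m=2n$ yields $t=t_{j+1}$ such that $a=\EE[\pi|U_j,X^t]$ and $b=\EE[\pi|X^t]$ satisfy $n\,\EE\,\KL(a\|b)\le h_{j+1}$. Given $X^t$, the law of $a$ is itself a prior on $K$, with mean $b$. One sample under this prior carries information $\EE[\KL(a\|b)|X^t]$. Draw $U_{j+1}$ from $a$ through the minimizing channel for this prior in the definition of $\Gamma(n)$. Then
\begin{equation*}
I(U_{j+1};\pi|X^t)\le I(U_{j+1};a|X^t)\le h_{j+1}.
\end{equation*}
Moreover,
\begin{IEEEeqnarray*}{rCl}
\EE\,\ell(\pi,U_{j+1})&\overset{(a)}{=}&\EE\,\ell(a,U_{j+1})\le\EE\min_u\ell(a,u)+\Gamma(n)\\
&\le&\EE\,\ell(a,U_j)+\Gamma(n)\overset{(b)}{=}\EE\,\ell(\pi,U_j)+\Gamma(n),
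\end{IEEEeqnarray*}
where $(a)$ and $(b)$ hold because $\ell(\cdot,u)$ is linear and $\EE[\pi|U_j,U_{j+1},X^t]=a$. This completes the induction.

Finally, draw $\hat U$ from the law of $U_J$ given $X^{t_J}$. This rule uses only the samples. By Pinsker's inequality, the laws of $(\pi,\hat U)$ and $(\pi,U_J)$ are within $\sqrt{h_J}$ in total variation. Since $0\le\ell^+\le1$, the theorem follows.

\subsection{Proof of Theorem~\ref{thm:ex}}

For parts 1 and 3, we attach two frequent symbols to the construction of \cite{paninski}. Let $D\ge n^2$ and $\gamma^2=1/(64n)$. For $v\in\{-1,1\}^D$, define
\begin{IEEEeqnarray*}{rCl}
p^0&=&\big(\tfrac14,\tfrac14,\tfrac1{4D},\dots,\tfrac1{4D}\big),\\
p^v&=&\big(\tfrac14+\gamma,\tfrac14-\gamma,\tfrac{1+v_1}{4D},\tfrac{1-v_1}{4D},\dots,\tfrac{1+v_D}{4D},\tfrac{1-v_D}{4D}\big).
\end{IEEEeqnarray*}

\noindent\textbf{Part 1.} Fix $v$. The segment from $p^0$ to $p^v$ has squared length $\lambda^2=2\gamma^2+\frac1{8D}\in[\frac1{32n},\frac1{16n}]$. Under $(1-s)p^0+sp^v$, the set on which $p^v$ vanishes has probability $(1-s)/4$. Its empirical frequency gives an estimate of $s$ with mean squared error at most $4/n$, so $R_n^{(2)}\le4\lambda^2/n$.

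The second segment joins $p^0$ to $p^0+\frac{\lambda}{\sqrt2}(1,-1,0,\dots,0)$. By \eqref{eq:div}, it lies within KL-divergence $4\lambda^2\le1/n$ of $p^0$. Hence $\eps_0=\lambda$, and Theorem~\ref{thm:lb} gives $R_n^{(2)}\ge c/n$.

\noindent\textbf{Part 2.} Let $d=2\lfloor\sqrt n\rfloor$ and $\Sigma=\sum_{j\le d/2}1/j\ge\frac12\log n$. Put $q_{2j-1}=q_{2j}=1/(2j\Sigma)$ and
\begin{equation*}
K=\{p\in\DD_d:|p_i-q_i|\le q_i/2\text{ for all }i\}.
\end{equation*}
For large $n$, every $q_i\ge1/n$. Perturb the $j$-th pair by $\pm(\tau_j,-\tau_j)$ with independent uniform signs, where $\tau_j=\frac14\sqrt{q_{2j}/n}$. These distributions lie in $K$. By \eqref{eq:div}, two of them that differ in one sign have $\KL\le16\tau_j^2/q_{2j}=1/n$. Assouad's argument \cite{yu} gives $R_n^{(2)}\ge(1-2^{-1/2})\sum_j\tau_j^2\ge c/n$.

Next we bound $\eps_k$. Let $m=2^k$. For $p,p'\in K$, we have $\sum_i(p_i-p_i')^2/q_i\le6\dH^2(p,p')$, and $1/q_i\ge i\Sigma$. So every $\BB(p',m/n)$ lies in a translate of $\sqrt{6/(n\Sigma)}\,E$, where
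\begin{equation*}
E=\Big\{x\in\ell_2:\sum_{i\ge1}ix_i^2\le m\Big\}.
\end{equation*}

We claim that $e_k(E)\le4\sqrt2$. For $m=1$, the diameter of $E$ is $2$. For $m\ge2$, let $l=m/2$, and let $E'$ be the projection of $E$ on the first $l$ coordinates. It is an ellipsoid with semi-axes $\sqrt{2l/i}\ge\sqrt2$. The remaining coordinates of any point of $E$ have norm at most $\sqrt2$. So points of $E$ that are more than $4\sqrt2$ apart project to centers of disjoint balls of radius $\sqrt2$ inside $2E'$. Comparing volumes, their number is at most $2^l\sqrt{l^l/l!}\le(2\sqrt e)^l<2^m$.

This proves the claim. Hence $\eps_*^2\le192/(n\Sigma)\le C/(n\log n)$.

\noindent\textbf{Part 3.} Let $K$ consist of $p^0$ and all the $p^v$. For independent uniform $v,v'$, the $\chi^2$--divergence of the average of the $(p^v)^{\otimes n}$ from $(p^0)^{\otimes n}$ is
\begin{equation*}
\EE\Big(1+8\gamma^2+\frac{\langle v,v'\rangle}{2D}\Big)^n-1\le e^{8n\gamma^2+\frac{n^2}{8D}}-1\le e^{1/4}-1 .
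\end{equation*}
These two laws are therefore within $1/2$ in total variation. The corresponding values of $\pi_1$ differ by $\gamma$, so $R_n^{(2)}\ge c\gamma^2$.

On the other hand, any two of the $p^v$ are within $(2D)^{-1/2}$ of each other. Among any four points of $K$, two are thus this close, and $\eps_k^2\le1/(2D)$ for $k\ge1$. Two points in a KL-ball of radius $1/n$ have $\dH^2\le4/n$, while $\dH^2(p^0,p^v)\ge1/4$. For $n>16$, no such ball contains both $p^0$ and some $p^v$, so $\eps_0^2\le1/(2D)$ as well.

\end{document}
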